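# A short proof of the convergence rates of high-order proximal point and augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Park proved that the proximal point method of order $r$, applied to a $p$-uniformly convex functional, satisfies a linear, superlinear, or sublinear energy estimate according as $r=p$, $r>p$, or $r<p$. They transferred these estimates to the high-order augmented Lagrangian method. We give a short, self-contained proof. All the estimates come from one consequence of the triangle inequality, evaluated at the previous iterate and at the solution. No duality map, duality theorem, or external lemma on recurrences is needed. We obtain the same constants in the linear and superlinear regimes and a better one in the sublinear regime. The proximal point estimates hold for arbitrary norms and nonsmooth functionals.

**Key words.** high-order proximal point method, high-order augmented Lagrangian method, uniform convexity, three-point inequality

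**AMS subject classifications.** 90C25, 65K05, 90C46

## 1. Introduction

This paper simplifies the convergence analysis of high-order proximal point and augmented Lagrangian methods. The underlying constrained problem is

$$\min_{v\in V}F(v)\quad\text{subject to}\quad Bv=g,\tag{1.1}$$

with finite-dimensional spaces $V$ and $W$, a convex $F\colon V\to\mathbb R$, a linear $B\colon V\to W$, and $g\in W$.

The augmented Lagrangian method of Hestenes [6] and Powell [13] treats (1.1) with a quadratic penalty. Rockafellar [14] identified it with the proximal point method for the dual problem. Other powers were studied by Bertsekas [4], by Luque (see the account in [11]), and later by Nesterov [10]. In [11], global sublinear and local superlinear rates were obtained, also for certain non-Euclidean norms. In [1, 2], linear and superlinear rates were derived in Euclidean spaces under generalized convexity assumptions.

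Our subject is the main convergence result of Lee and Park [7, Theorems 3.1–3.3 and Corollary 4.2], which gives explicit energy estimates in all three regimes. Their proof starts from an optimality equation involving the duality map of a smooth norm. For $r\ne p$, it passes through a recurrence with two fractional powers, and for $r<p$ it ends by citing a lemma of Nesterov [9, Lemma A.1]. A separate monotonicity argument bounds the norm error. The transfer to (1.1) uses Fenchel–Rockafellar duality and the accompanying primal–dual relations.

In this paper, we derive both the energy and the norm estimates from the single inequality (3.2), whose proof uses no property of the norm beyond its convexity. The linear and superlinear rates follow by substitution. The sublinear rate needs one application of Hölder's inequality, which also improves the dependence on the regularization parameter from logarithmic to algebraic. The transfer to (1.1) follows by comparing the dual energy with an affine minorant.

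Several ingredients are known. The intermediate estimates (3.3) and (3.5) below are those of [7, (3.8) and (3.9)], and for $r=p$ we combine them as is done there. Three-point inequalities are standard for quadratic and Bregman regularization [5]. Replacing an optimality equation by the triangle inequality is an idea from the theory of minimizing movements [3, Lemma 3.1.3]. The passage to reciprocal powers of the error, up to (3.6), follows the usual treatment of recurrences; see [12, p. 46], [9, Lemma A.1], and [8, Appendix A]. The minorant argument adapts the one for the quadratic penalty [4, 14]. Our contribution is to organize the analysis around (3.2) and to close the sublinear case by Hölder's inequality. None of the cited results is assumed in the proofs.

Section 2 fixes the notation. Section 3 proves the rates for the proximal point method, and section 4 carries them over to the augmented Lagrangian method. Section 5 contains closing remarks.

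## 2. Preliminaries

We write $(\cdot,\cdot)$ for duality pairings, $\|\cdot\|$ for the norms on $V$ and $W^*$, and $\|\cdot\|_*$ for the dual norm on $W$. For $q>1$, we set $q^*=q/(q-1)$.

A convex functional $F\colon V\to\mathbb R$ has one-sided directional derivatives

$$F'(w;h)=\lim_{t\downarrow0}\frac{F(w+th)-F(w)}{t},$$

and $w$ minimizes $F$ if and only if they are all nonnegative. Given $p\ge2$ and $\mu>0$, we call $F$ *$(p,\mu)$-uniformly convex* if

$$F(v)\ge F(w)+F'(w;v-w)+\frac\mu p\|v-w\|^p,\qquad v,w\in V.\tag{2.1}$$

For differentiable $F$, this is the definition in [7].

We use two scalar facts. The first is Young's inequality with its equality case:

$$\max_{t\ge0}\Big\{st-\frac cq\,t^q\Big\}=\frac{s^{q^*}}{q^*c^{\,q^*-1}},\qquad s\ge0,\ c>0,\ q>1.\tag{2.2}$$

The second is Hölder's inequality for two terms:

$$(a_1+a_2)^{1-\theta}(b_1+b_2)^{\theta}\ge a_1^{1-\theta}b_1^{\theta}+a_2^{1-\theta}b_2^{\theta},\qquad a_i,b_i\ge0,\ 0<\theta<1.\tag{2.3}$$

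## 3. High-order proximal point method

This section concerns the unconstrained problem

$$\min_{v\in V}F(v).\tag{3.1}$$

Throughout the section, $F$ is $(p,\mu)$-uniformly convex with minimizer $u$, and the norm is arbitrary.

> **Algorithm 1** (proximal point method of order $r$). Fix $r>1$, $\epsilon>0$, and $u^{(0)}\in V$. For $n\ge0$, take
> $$u^{(n+1)}\in\operatorname*{arg\,min}_{v\in V}\Big\{F(v)+\frac\epsilon r\|v-u^{(n)}\|^r\Big\}.$$

We denote the energy error, the norm error, and the step length by

$$\zeta_n=F(u^{(n)})-F(u),\qquad e_n=\|u^{(n)}-u\|,\qquad d_n=\|u^{(n+1)}-u^{(n)}\|.$$

The analysis rests on the following three-point inequality.

**Lemma 3.1.** *In Algorithm 1, for all $v\in V$ and $n\ge0$,*

$$F(u^{(n+1)})+\frac\mu p\|v-u^{(n+1)}\|^p\le F(v)+\epsilon d_n^{\,r-1}\big(\|v-u^{(n)}\|-d_n\big).\tag{3.2}$$

*Proof.* Put $y=u^{(n+1)}$ and $s=\|v-u^{(n)}\|-d_n$. For $0\le t\le1$, the triangle inequality shows that $y+t(v-y)$ lies within distance $d_n+ts$ of $u^{(n)}$. By the minimality of $y$, the function

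$$t\mapsto F(y+t(v-y))+\frac\epsilon r(d_n+ts)^r$$

is therefore smallest at $t=0$. Its right derivative there, $F'(y;v-y)+\epsilon d_n^{\,r-1}s$, is thus nonnegative. Now apply (2.1) with $w=y$. ∎

The choices $v=u^{(n)}$ and $v=u$ in (3.2) read

$$\epsilon d_n^{\,r}+\frac\mu p\,d_n^{\,p}\le\zeta_n-\zeta_{n+1},\tag{3.3}$$

$$\zeta_{n+1}+\frac\mu p\,e_{n+1}^{\,p}\le\epsilon d_n^{\,r-1}(e_n-d_n)\le\epsilon d_n^{\,r-1}e_{n+1}.\tag{3.4}$$

By (2.2), the latter implies

$$\zeta_{n+1}\le K d_n^{\,(r-1)p^*},\qquad K=\frac{\epsilon^{p^*}}{p^*\mu^{p^*-1}}.\tag{3.5}$$

Each rate results from combining (3.5) with (3.3). We keep both terms on the left of (3.3) if $r=p$, only the second if $r>p$, and only the first if $r<p$.

We begin with the linear regime.

**Theorem 3.2.** *If $r=p$, then for all $n\ge0$,*

$$\zeta_{n+1}\le\frac{\zeta_n}{1+\gamma},\qquad\gamma=\frac p{p-1}\Big(\frac\mu\epsilon\Big)^{\frac1{p-1}}+\frac1{p-1}\Big(\frac\mu\epsilon\Big)^{\frac p{p-1}},$$

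*and*

$$e_{n+1}\le\Big(\frac{p\epsilon}{2\mu}\Big)^{\frac1{p-1}}e_n.$$

*Proof.* Here $(r-1)p^*=p$ and $\gamma K=\epsilon+\mu/p$, so (3.5) and (3.3) give $\gamma\zeta_{n+1}\le\zeta_n-\zeta_{n+1}$.

The left side of (3.4) is nonnegative, which forces $d_n\le e_n$. Since $\zeta_{n+1}\ge\frac\mu pe_{n+1}^{\,p}$ by (2.1) with $w=u$, inequality (3.4) yields $\frac{2\mu}pe_{n+1}^{\,p}\le\epsilon e_n^{\,p-1}e_{n+1}$. ∎

The energy estimate is that of [7, Theorem 3.1]. The norm estimate there assumes $m:=(\mu/(p\epsilon))^{1/(p-1)}>1$ and has the factor $1/(m-1)$. The factor above is smaller than $1/m$, so that estimate follows as well.

The superlinear regime comes next. The statement is that of [7, Theorem 3.2].

**Theorem 3.3.** *If $r>p$, then $\zeta_n\to0$ superlinearly, and for all $n\ge0$,*

$$\zeta_{n+1}\le(p-1)\Big(\frac{p^{r-p}\epsilon^p}{\mu^r}\Big)^{\frac1{p-1}}\zeta_n^{\frac{r-1}{p-1}}.$$

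*Proof.* By (3.3), $d_n^{\,p}\le p\zeta_n/\mu$. Then (3.5) gives $\zeta_{n+1}\le K(p\zeta_n/\mu)^{(r-1)/(p-1)}$, which is the stated bound. Summing (3.3) shows that $d_n\to0$, so $\zeta_n\to0$ by (3.5). The convergence is superlinear because $(r-1)/(p-1)>1$. ∎

It remains to treat the sublinear regime.

**Theorem 3.4.** *If $r<p$, set*

$$\beta=\frac{p(r-1)}{p-r},\qquad C_\epsilon=\Big(\frac p{p-1}\Big)^{\frac{r(p-1)}{p(r-1)}}\Big(\frac{\mu^{r/p}}\epsilon\Big)^{\frac1{r-1}},\qquad\delta=\big(1+C_\epsilon\zeta_0^{1/\beta}\big)^{\frac1{\beta+1}}-1.$$

*Then for all $n\ge0$,*

$$\zeta_n\le\frac{\zeta_0}{(1+n\delta)^\beta}\le\frac{\zeta_0}{\Big(1+\frac n{\beta+1}\log\big(1+C_\epsilon\zeta_0^{1/\beta}\big)\Big)^\beta}.$$

*Proof.* We have $(r-1)p^*(1+1/\beta)=r$ and $C_\epsilon=\epsilon K^{-1-1/\beta}$. Hence (3.3) and (3.5) give

$$\zeta_k-\zeta_{k+1}\ge\epsilon d_k^{\,r}\ge C_\epsilon\zeta_{k+1}^{1+1/\beta}.$$

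We may assume $\zeta_n>0$. Put $a=C_\epsilon\zeta_0^{1/\beta}$ and write $\zeta_k=\zeta_0z_k^{-\beta}$, so that $1=z_0\le\dots\le z_n$. For $k<n$, the last inequality becomes

$$z_{k+1}^{\beta+1}\ge z_k^\beta(z_{k+1}+a)\ge z_k^\beta(z_k+a).\tag{3.6}$$

Let $\theta=1/(\beta+1)$. By (2.3) with $a_1=b_1=z_k-1$, $a_2=1$, and $b_2=1+a$,

$$z_{k+1}\ge z_k^{1-\theta}(z_k+a)^\theta\ge(z_k-1)+(1+a)^\theta=z_k+\delta.$$

Thus $z_n\ge1+n\delta$, which is the first bound. The second follows from $\delta\ge\log(1+\delta)=\theta\log(1+a)$. ∎

The second bound is [7, Theorem 3.3]. For fixed $n\ge1$ and $\zeta_0>0$, it has order $|\log\epsilon|^{-\beta}$ as $\epsilon\to0$, whereas the first has order $\epsilon^{p^*/r}$.

*Remark 3.5.* The three theorems use (2.1) only at the iterates and at $u$. They therefore remain valid when $F$ is uniformly convex only on a set containing these points, as in [7, Remark 2.2]. They also hold in any normed space, provided that $u$ and the iterates exist.

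## 4. High-order augmented Lagrangian method

We now return to (1.1), where $F$ is merely convex. As in [7], we assume that $\|\cdot\|_*$ is differentiable away from the origin and that the subproblems below have solutions.

> **Algorithm 2** (augmented Lagrangian method of order $r$). Fix $r>1$, $\epsilon>0$, and $\lambda^{(0)}\in W^*$. For $n\ge0$, take
> $$u^{(n+1)}\in\operatorname*{arg\,min}_{v\in V}\Big\{F(v)+(\lambda^{(n)},Bv-g)+\frac{\|Bv-g\|_*^{r^*}}{r^*\epsilon^{r^*-1}}\Big\},$$
> $$\lambda^{(n+1)}\in\operatorname*{arg\,min}_{\sigma\in W^*}\Big\{-(\sigma,Bu^{(n+1)}-g)+\frac\epsilon r\|\sigma-\lambda^{(n)}\|^r\Big\}.$$

The Lagrangian and the dual energy are

$$L(v,\sigma)=F(v)+(\sigma,Bv-g),\qquad E_{\mathrm d}(\sigma)=-\inf_{v\in V}L(v,\sigma).$$

In [7], the same functional is written as $F^*(-B^t\sigma)+(g,\sigma)$. The next theorem shows that the multipliers are proximal point iterates for $E_{\mathrm d}$.

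**Theorem 4.1.** *In Algorithm 2, for all $n\ge0$, the point $u^{(n+1)}$ minimizes $L(\cdot,\lambda^{(n+1)})$, and $\lambda^{(n+1)}$ minimizes $E_{\mathrm d}+\frac\epsilon r\|\cdot-\lambda^{(n)}\|^r$.*

*Proof.* Write $R(\sigma)=\frac\epsilon r\|\sigma-\lambda^{(n)}\|^r$ and $\bar w=Bu^{(n+1)}-g$. By (2.2) and the definition of the dual norm,

$$P(w):=(\lambda^{(n)},w)+\frac{\|w\|_*^{r^*}}{r^*\epsilon^{r^*-1}}=\max_{\sigma\in W^*}\{(\sigma,w)-R(\sigma)\},\qquad w\in W.$$

For $w=\bar w$, the maximum is attained at $\lambda^{(n+1)}$. Hence $P-(\lambda^{(n+1)},\cdot)\ge-R(\lambda^{(n+1)})$, with equality at $\bar w$. Since $P$ is differentiable (also at the origin, as $r^*>1$), we get $P'(\bar w)=\lambda^{(n+1)}$.

The convex functionals $F+P(B\,\cdot-g)$ and $L(\cdot,\lambda^{(n+1)})$ therefore have the same directional derivatives at $u^{(n+1)}$. This point minimizes the former, so it minimizes the latter. Using this fact, the multiplier update, and the definition of $E_{\mathrm d}$ in turn, we find for every $\sigma\in W^*$ that

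$$\begin{aligned}E_{\mathrm d}(\lambda^{(n+1)})+R(\lambda^{(n+1)})&=-L(u^{(n+1)},\lambda^{(n+1)})+R(\lambda^{(n+1)})\\&\le-L(u^{(n+1)},\sigma)+R(\sigma)\le E_{\mathrm d}(\sigma)+R(\sigma).\qquad∎\end{aligned}$$

For a strictly convex norm, the minimizer of $E_{\mathrm d}+R$ is unique, and we recover the equivalence in [7, Theorem 4.1]. Applying Theorems 3.2–3.4 to $E_{\mathrm d}$ on $W^*$ gives [7, Corollary 4.2], with an improved part (c).

**Corollary 4.2.** *Let $E_{\mathrm d}\colon W^*\to\mathbb R$ be $(p,\mu)$-uniformly convex with minimizer $\lambda$. In Algorithm 2, set $\zeta_n=E_{\mathrm d}(\lambda^{(n)})-E_{\mathrm d}(\lambda)$, and define $\gamma$, $\beta$, $C_\epsilon$, and $\delta$ as in section 3. The following statements hold for all $n\ge0$.*

*(a) If $r=p$, then $\zeta_{n+1}\le\zeta_n/(1+\gamma)$.*

*(b) If $r>p$, then $\zeta_n\to0$ superlinearly, and*

$$\zeta_{n+1}\le(p-1)\Big(\frac{p^{r-p}\epsilon^p}{\mu^r}\Big)^{\frac1{p-1}}\zeta_n^{\frac{r-1}{p-1}}.$$

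*(c) If $r<p$, then*

$$\zeta_n\le\zeta_0(1+n\delta)^{-\beta}\le\zeta_0\Big(1+\frac n{\beta+1}\log\big(1+C_\epsilon\zeta_0^{1/\beta}\big)\Big)^{-\beta}.$$

*Remark 4.3.* For differentiable $F$, the first assertion of Theorem 4.1 reads $F'(u^{(n+1)})=-B^t\lambda^{(n+1)}$. Lee and Park deduce their primal error bounds [7, Theorem 4.5 and Corollary 4.6] from this relation and the dual estimates. That deduction applies unchanged, and we do not repeat it.

## 5. Conclusion

We proved the three convergence estimates of [7] by evaluating the inequality (3.2) at two points and applying the scalar inequalities of Young and Hölder. The same argument sharpens the norm estimate and the sublinear estimate. It also shows that differentiability of the objective plays no role in the rates, and that smoothness of a norm is used only to identify the multiplier update with a proximal step.

## References

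[1] M. Ahookhosh, J. M. M. de Brito, A. Kabgani, F. Lara, and J. Yuan, *Quasar-convex optimization: Fundamental properties and high-order proximal-point methods*, arXiv:2604.26735, 2026.

[2] M. Ahookhosh, A. Iusem, A. Kabgani, and F. Lara, *Asymptotic convergence analysis of high-order proximal-point methods beyond sublinear rates*, arXiv:2505.20484, 2025.

[3] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, Basel, 2008.

[4] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[5] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., 3 (1993), pp. 538–543.

[6] M. R. Hestenes, *Multiplier and gradient methods*, J. Optim. Theory Appl., 4 (1969), pp. 303–320.

[7] Y.-J. Lee and J. Park, *High-order augmented Lagrangian methods and robust multilevel inner solvers*, arXiv:2601.11826, 2026.

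[8] F.-Y. Liao and Y. Zheng, *Revisiting proximal bundle methods: Improved rates under Hölder smoothness*, arXiv:2609.15806, 2026.

[9] Y. Nesterov, *Inexact basic tensor methods for some classes of convex optimization problems*, Optim. Methods Softw., 37 (2022), pp. 878–906.

[10] Y. Nesterov, *Inexact accelerated high-order proximal-point methods*, Math. Program., 197 (2023), pp. 1–26.

[11] K. A. Oikonomidis, A. Bodard, E. Laude, and P. Patrinos, *Global convergence analysis of the power proximal point and augmented Lagrangian method*, arXiv:2312.12205, 2023.

[12] B. T. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.

[13] M. J. D. Powell, *A method for nonlinear constraints in minimization problems*, in Optimization, R. Fletcher, ed., Academic Press, London, 1969, pp. 283–298.

[14] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.
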